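# Efficient Correlated Equilibria from a Bounded Common Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed learning rules can produce correlated behavior by letting agents condition on a common random signal of finite granularity. In the worst case, no finite granularity supports an exact equilibrium, and even approximate equilibria need a granularity that grows with the number of agents. We show that both obstructions disappear when the payoffs of an arbitrary game with many agents are perturbed by independent Gaussian noise of standard deviation $\sigma$. For a fixed number of actions, $O(\log(1/\sigma))$ common bits then support a strict correlated equilibrium, however large the population. A signal with $\Omega$ values supports an exact equilibrium whose welfare is within $O(\Omega^{-1/2})$ per agent of the efficient one. Both orders are optimal. The key is that an agent who is nearly indifferent can randomize, and this randomness creates enough choice among joint actions to cover that agent's own incentive constraints.

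## I. Introduction

Shared randomness is a resource in a multiagent system. Agents who observe a common signal can realize joint behavior that independent decisions cannot, but the signal must reach every agent at every time step. A designer therefore needs to know how rich the signal must be, and whether the answer grows with the system.

Borowski, Marden, and Shamma [1] use such a signal in a completely uncoupled learning rule. Each agent divides the signal's range into at most $\Omega$ equal parts and assigns an action to each part. Their guarantee is relative to $\Omega$: the rule is designed to select the best coarse correlated equilibrium that these strategies can realize, if there is one. They do not ask when there is one, or how it compares with the efficient equilibrium of the game. We ask both questions.

The worst case is discouraging. Consider the following variant of matching pennies, where $\theta\in(0,1)$.

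| | L | R |
|---|---|---|
| **T** | $\theta,\ 0$ | $0,\ 1$ |
| **B** | $0,\ 1$ | $1,\ 0$ |

Its unique coarse correlated equilibrium gives L probability $1/(1+\theta)$. If $\theta$ is irrational, no value of $\Omega$ works.

Large populations add a second obstruction. A game with $n$ agents and $m$ actions each has a correlated equilibrium supported on $O(nm^2)$ joint actions [2], and linear growth in $n$ is unavoidable [3]. For fixed $m$ and fixed accuracy, approximate equilibria exist with support $O(\log n)$ [3], and Arieli and Babichenko [4] showed that this is tight. They obtain bounded support by allowing, in addition, a fraction of the agents to have arbitrary regret. Recent work sharpens the dependence on $m$ and on the accuracy [5], [6].

In this paper we start from an arbitrary game and perturb each payoff once by independent Gaussian noise, as in smoothed analysis [7]. When there are many agents, the perturbed game has, with high probability, an *exact* correlated equilibrium that is uniform on a list of joint actions whose length *does not depend on $n$*. No agent has any regret. Moreover, every equilibrium can be rounded to an exact equilibrium of granularity $\Omega$ at a cost of $O(\Omega^{-1/2})$ per agent. We give matching lower bounds for the number of bits and for this rate. We also show that learning such equilibria can require exponential time, whatever the learning rule.

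Three other lines of work are related. Draisma, Hoyer, and Portakal [8] study the dimension of the correlated equilibrium polytope of a generic game. Genericity cannot give our conclusion, because the lower bound of [4] holds on an open set of games. Work on random games [9] concerns pure Nash equilibria, which is the case $\Omega=1$, and has no arbitrary underlying game. Harsanyi's purification [10] uses private payoff shocks as randomizing devices, whereas our perturbation is fixed before play begins.

## II. Background

There is a set of agents $N=\{1,\dots,n\}$. Agent $i$ has an action set $\mathcal A_i$ with $2\le|\mathcal A_i|\le m$, and the elements of $\mathcal A=\prod_i\mathcal A_i$ are called profiles. A *nominal game* has arbitrary utilities $V_i:\mathcal A\to[0,1]$. The *smoothed game* has utilities
$$U_i(a)=V_i(a)+\sigma\xi_i(a),$$
where the $\xi_i(a)$ are independent standard normal variables. We fix $m$ and $\sigma\in(0,1/2]$. An event holds *with high probability* if its probability tends to $1$ as $n\to\infty$, uniformly over nominal games. Equilibria always refer to the smoothed game.

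Functions of profiles extend to $q\in\Delta(\mathcal A)$ by taking expectations, and $\|\cdot\|$ is the Euclidean norm. We write $U=(U_i)_{i\in N}$, and the welfare is $W=\sum_iU_i$. For distinct $x,y\in\mathcal A_i$, define the gain from obedience
$$g_{ixy}(a)=I\{a_i=x\}\bigl(U_i(a)-U_i(y,a_{-i})\bigr).$$

A distribution $q$ is a *correlated equilibrium* if $g_{ixy}(q)\ge0$ for all $i,x,y$. It is *strict* if the inequality is strict whenever $x$ has positive probability. It is a *coarse correlated equilibrium* if $\sum_{x\ne y}g_{ixy}(q)\ge0$ for all $i,y$. We denote the two sets by $\mathrm{CE}\subseteq\mathrm{CCE}$.

Following [1], the agents observe a signal $z$ that is uniform on $[0,1]$. A strategy in $S_i=\bigcup_{\omega\le\Omega}\mathcal A_i^\omega$ assigns an action to each of $\omega$ equal subintervals. The distributions realized by $S=\prod_iS_i$ form the set $q(S)$. This set contains the uniform distribution on any list of at most $\Omega$ profiles, repetitions allowed. Different agents may use different values of $\omega$, but all strategies are constant on the cells of one partition with at most $\Omega^2$ cells.

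A learning rule is *completely uncoupled* if each agent's decisions depend only on the signal and on its own past actions and payoffs.

## III. A construction of exact equilibria with bounded granularity

### A. Preliminaries

The *slack* of a list $L=(a^1,\dots,a^k)$ is the vector $R(L)=\sum_jg(a^j)$. The uniform distribution on $L$ is a correlated equilibrium exactly when $R(L)\ge0$. The *margin* of agent $i$ at $a$ is
$$M_i(a)=U_i(a)-\max_{y\ne a_i}U_i(y,a_{-i}).$$
Appending $a$ to a list adds at least $M_i(a)$ to every slack $R_{ia_iy}$. It leaves the other slacks of agent $i$ unchanged.

### B. Informal description

Sampling a bounded number of profiles from an equilibrium typically leaves many agents with positive regret. We instead choose profiles at which the noise is favorable. This takes three phases.

– *Mixing phase.* We find a product distribution under which each agent either randomizes substantially or mostly plays an action that it clearly prefers.

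– *Selection phase.* We reweight this distribution toward profiles where the noise rewards the actions that are not clearly preferred. A short sample then satisfies all but a very small fraction of the agents.

– *Repair phase.* We append a bounded number of profiles at which all the remaining agents have large margins and nobody else loses much.

### C. Formal description

Define
$$\kappa=2\ln m+4/\sigma^2,\qquad\delta=e^{-2\kappa},\qquad B=\lceil2\sqrt\kappa\rceil,\qquad\tau=\sigma/10 .$$
Let $c$ be a large absolute constant and let $K=\lceil c\kappa^2\rceil$. Let $k$ be the least integer with $k\ge c^3\kappa^5$ for which $\Omega_0:=k+K$ is a power of two.

**Mixing phase.** Let $F$ be a set of $\lceil\sqrt n\rceil$ agents, each of whom is made to randomize uniformly over two actions. For a product distribution $\bar p$, put
$$\Delta_i(x)=\max_yV_i(y,\bar p_{-i})-V_i(x,\bar p_{-i}).$$
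Let $\psi$ equal $1$ on $[0,\tau]$, vanish on $[2\tau,\infty)$, and be linear in between. By Brouwer's theorem we can choose $\bar p$ so that
$$\bar p_i(x)=\frac{\psi(\Delta_i(x))}{\sum_y\psi(\Delta_i(y))}\qquad\text{for all } i\notin F,\ x\in\mathcal A_i. \tag{1}$$
Independently for each $i\notin F$, let $p_i$ be the empirical distribution of $K$ independent draws from $\bar p_i$. For $i\in F$, let $p_i=\bar p_i$. Write $p=\prod_ip_i$.

**Selection phase.** Put $\mu_i(x)=1/2$ if $p_i(x)\le3/4$, and $\mu_i(x)=0$ otherwise. Define $\rho\in\Delta(\mathcal A)$ by
$$\rho(a)\propto p(a)f(a),\qquad f(a)=\prod_{i}\exp\Bigl(\mu_i(a_i)\xi_i(a)-\tfrac12\mu_i(a_i)^2\Bigr). \tag{2}$$
Let $L$ consist of $k$ independent draws from $\rho$.

**Repair phase.** Append to $L$ a further $K$ profiles supplied by Lemma 2, as specified in Part 4 of Appendix B.

Reducing each agent's support before sampling profiles is an idea from [3]. Our control of the weights in (2) is the second moment argument used for directed polymers in weak disorder [11].

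### D. Main results

The first theorem determines the number of common bits needed for an exact equilibrium.

**Theorem 1.** *With high probability, the smoothed game has a strict correlated equilibrium that is uniform on a list of*
$$\Omega_0=O\bigl((\ln m+\sigma^{-2})^5\bigr)$$
*profiles. In particular, $q(S)\cap\mathrm{CE}\ne\emptyset$ for every $\Omega\ge\Omega_0$.*

*Conversely, there are nominal games with $m=2$ for which, with high probability, every coarse correlated equilibrium has at least $1/(40\sigma^2)$ profiles in its support.*

Thus, for fixed $m$, the number of fair bits required is $\Theta(\log(1/\sigma))$ as $\sigma\to0$. The second theorem determines the welfare lost to granularity.

**Theorem 2.** *There is a constant $C=e^{O(\kappa)}$ for which the following holds with high probability. Let $\mathcal E$ be $\mathrm{CE}$ or $\mathrm{CCE}$. For every $\Omega\ge\Omega_0$ and every $q\in\mathcal E$, there is $q'\in q(S)\cap\mathcal E$ with $\|U(q')-U(q)\|\le C\sqrt{n/\Omega}$. Hence*
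$$\frac1n\Bigl(\max_{q\in\mathcal E}W(q)-\max_{q\in q(S)\cap\mathcal E}W(q)\Bigr)\le\frac C{\sqrt\Omega}. \tag{3}$$

*Conversely, there are nominal games with $m=2$ such that, for each fixed $\Omega\ge\Omega_0$, the left side of (3) is at least $1/(50\sqrt\Omega)$ with high probability.*

The last theorem shows that these equilibria can be learned, and that slow convergence is inherent in a bounded signal.

**Theorem 3.** *(i) Fix $\Omega\ge\Omega_0$ and $\mathcal E\in\{\mathrm{CE},\mathrm{CCE}\}$. Suppose the agents know their indices and the sizes of all action sets. There is a completely uncoupled rule that, with high probability, settles permanently after $e^{O(n)}$ steps on an element of $q(S)\cap\mathcal E$ whose welfare is within $1$ of the maximum over that set.*

*(ii) Let $m=2$ and $V\equiv0$. Fix a signal taking $r$ values with given probabilities. Consider any randomized algorithm that adaptively observes all payoffs at $T$ profiles and then assigns a profile to each value of the signal. It produces a coarse correlated equilibrium with probability at most*
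$$\bigl((T+r)(n+1)\bigr)^re^{-n/8}.$$

The proofs are in the Appendix. They do not use the convergence theorem of [1].

We add three remarks. First, Theorem 3(ii) applies to $q(S)$ with $r\le\Omega^2$, so the worst-case learning time at fixed granularity is $e^{\Theta(n)}$.

Second, the perturbation is small in aggregate. By Lemma 1, its mean square over the agents is at most $4m\sigma^2$ at every profile simultaneously.

Third, it matters that the noise is unbounded. By [4, Theorem 4], there are arbitrarily large binary-action games in which no distribution with support below $\frac14\log n$ is $\frac14$-individually rational. No such distribution can become a coarse correlated equilibrium when each payoff moves by less than $1/8$.

### E. Illustrative example

Our results concern large populations. The following example shows that the population must in general be exponentially large in $\sigma^{-2}$.

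**Example 1.** Agents 1 and 2 play matching pennies with nominal payoffs in $\{0,1\}$. Every other agent nominally receives $1$ from action $0$ and receives $0$ from action $1$. Suppose $n\le e^{1/(8\sigma^2)}$, and let $\sigma\to0$.

Consider a profile at which $t\ge1$ of the other agents play $1$. Their gains from switching unilaterally to $0$ add up to a normal variable with mean $t$ and variance $2\sigma^2t$. This sum is positive at all such profiles, except with probability at most $\sum_{t\ge1}4n^te^{-t/(4\sigma^2)}\to0$. Adding the constraints for deviations to $0$ then shows that every coarse correlated equilibrium is supported on the four profiles with $t=0$.

On those four profiles, the strict best-response cycle survives with probability tending to $1$. The equilibrium is then unique, and almost surely it has an irrational probability. So $q(S)\cap\mathrm{CCE}=\emptyset$ for every $\Omega$.

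Now hold $\sigma$ fixed and add more agents of the same kind. By Theorem 1, a signal with $O(\sigma^{-10})$ values eventually supports a strict equilibrium.

## IV. Conclusion

Guarantees for signal-based learning depend on which equilibria the signal can express. In large smoothed games, a signal whose size is independent of the population expresses exact correlated equilibria, and the worst-case efficiency loss per agent is of order $\Omega^{-1/2}$. We have not found the exact exponent of $1/\sigma$ in the minimal support size, which lies between $2$ and $10$. The best constant in (3), and the extension to other unbounded noise distributions, are also left open.

## Appendix

Throughout, $n$ is sufficiently large in terms of $m$ and $\sigma$. We use the bounds $\kappa>17$, $m\le e^{\kappa/2}$, and $\tau\ge1/(5\sqrt\kappa)$.

### A. Background: Gaussian estimates

For a standard normal vector $\xi$, a vector $\mu$, and $f=e^{\mu\cdot\xi-\|\mu\|^2/2}$, completing the square gives
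$$\mathbb E[f\Phi(\xi)]=\mathbb E[\Phi(\xi+\mu)],\qquad\mathbb E[f^2\Phi(\xi)^2]=e^{\|\mu\|^2}\,\mathbb E[\Phi(\xi+2\mu)^2]. \tag{4}$$

The *star* of a profile $a$ is the family of variables $\xi_i(y,a_{-i})$ with $i\in N$ and $y\in\mathcal A_i$. It determines $U(a)$, $g(a)$, and all margins at $a$. Profiles at Hamming distance at least two have disjoint stars. Within one star, different agents' margins depend on disjoint variables.

**Lemma 1.** *With high probability, every star has squared norm at most $4mn$. In that case $\|U(a)\|^2\le4mn$ and $\|g(a)\|^2\le8m^2n$ for all $a$.*

*Proof.* A standard normal variable $Z$ has $\mathbb Ee^{Z^2/4}=\sqrt2$. The first claim therefore fails with probability at most $m^n2^{mn/2}e^{-mn}\to0$. When it holds,
$$\sum_{i,y}U_i(y,a_{-i})^2\le2mn+8\sigma^2mn\le4mn.$$
This sum bounds $\|U(a)\|^2$, and $2m$ times this sum bounds $\|g(a)\|^2$. ∎

When $m=2$, let $a^{(i)}$ be $a$ with the action of agent $i$ flipped, and put $\zeta_i(a)=\xi_i(a)-\xi_i(a^{(i)})$. On the event of Lemma 1,
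$$\|\zeta(a)\|^2\le16n,\qquad\|\zeta(a)\|_1\le4n. \tag{5}$$
Adding the two constraints of agent $i$ shows that every $q\in\mathrm{CCE}$ satisfies
$$\sum_aq(a)\bigl(V_i(a)-V_i(a^{(i)})\bigr)+\sigma\zeta_i(q)\ge0. \tag{6}$$

### B. Proof of Theorem 1

Part 1 shows that repairing profiles exist. Parts 2 and 3 analyze the mixing and selection phases, and Part 4 carries out the repair. Part 5 proves the lower bound.

*Part 1: Existence of repairing profiles*

The next lemma holds for all demands simultaneously. We may therefore apply it to demands that depend on the noise.

**Lemma 2.** *With high probability the following holds. For every $b\in\mathcal A$, every $J\subseteq N$, and all positive integers $(d_i)_{i\in J}$ with $\sum_{i\in J}d_i^2\le\delta n$, there is a profile $a$ such that:*

- *for $i\in J$, we have $a_i=b_i$ and $M_i(a)\ge d_i$;*
- *for $i\notin J$, either $M_i(a)\ge1$, or else $a_i=b_i$ and $M_i(a)\ge-B$.*

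*Proof.* Fix $a$, $i$, and $d\ge1$. Let $E$ be the event that $\xi_i(a)$ exceeds each $\xi_i(y,a_{-i})$, $y\ne a_i$, by at least $u=(d+1)/\sigma$. This event implies $M_i(a)\ge d$. If $\xi_i(a)$ is shifted up by $u$, then $E$ has probability at least $1/m$. By (4) and the Cauchy–Schwarz inequality, $m^{-2}\le e^{u^2}\Pr[E]$. Hence
$$\Pr[M_i(a)\ge d]\ge e^{-\kappa d^2}.$$
Since $(B-1)^2\ge5\kappa/2$ and $4\sigma^2\le1$, we also have
$$\Pr[M_i(a)<-B]\le me^{-(B-1)^2/(4\sigma^2)}\le\delta .$$

Now fix $(b,J,d)$, together with an alternative action $b_i'\ne b_i$ for each agent. Put $h=(\kappa+2)\delta$ and $t=\lfloor hn\rfloor$. A *candidate* is obtained from $b$ by moving exactly $t$ agents outside $J$ to their alternatives. Since $|J|\le n/2$ and $2(\kappa+2)\le e^{\kappa-3}$, the number of candidates is
$$\binom{n-|J|}{t}\ge(2h)^{-t}\ge e^{(\kappa+3)t}.$$

Call a candidate successful if $M_i\ge d_i$ on $J$, $M_i\ge1$ for the moved agents, and $M_i\ge-B$ for the rest. Each candidate succeeds with probability at least
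$$e^{-\kappa\delta n}e^{-\kappa t}(1-\delta)^n\ge e^{-\kappa t-hn}.$$

Distinct candidates are at distance at least two, so they succeed independently. All of them fail with probability at most $\exp(-e^{3t-hn})\le\exp(-e^{2hn-3})$. A union bound over the at most $(m(n+1))^n$ choices of $(b,J,d)$ finishes the proof. ∎

*Part 2: The mixing phase*

**Lemma 3.** *For some outcome of the mixing phase there is a set $N_0\subseteq N$ with $|N_0|\le\lceil\sqrt n\rceil+3mne^{-K\tau^2/8}$ such that*
$$V_i(x,p_{-i})+\sigma\mu_i(x)-V_i(y,p_{-i})\ge\tau/2 \tag{7}$$
*for all $i\notin N_0$, $x\in\operatorname{supp}p_i$, and $y\ne x$.*

*Proof.* Let $N_0$ consist of $F$ and those agents $i\notin F$ for whom some action $x$ satisfies
$$|V_i(x,p_{-i})-V_i(x,\bar p_{-i})|>\tau/4\qquad\text{or}\qquad p_i(x)>\bar p_i(x)+1/4 .$$

We bound the probability of the first event by Hoeffding's averaging argument [12]. Choose an ordering of the $K$ draws of each agent outside $F\cup\{i\}$, and match the draws by position. Evaluate $V_i(x,\cdot)$ at each of the $K$ matched tuples, taking expectations over the actions of $F$. This gives $K$ independent variables in $[0,1]$, each with mean $V_i(x,\bar p_{-i})$.

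The average of their sample mean over all choices of orderings is $V_i(x,p_{-i})$. By Jensen's inequality, this average obeys Hoeffding's exponential moment bound for a single sample mean. The first event therefore has probability at most $2e^{-K\tau^2/8}$. The second has probability at most $e^{-K/8}$. So the stated bound on $|N_0|$ holds in expectation, and hence for some outcome.

Let $i\notin N_0$ and $x\in\operatorname{supp}p_i$. By (1), $\Delta_i(x)<2\tau$. If $p_i(x)\le3/4$, then $\sigma\mu_i(x)=5\tau$, and the left side of (7) is at least $5\tau-2\tau-\tau/2$.

If $p_i(x)>3/4$, then $\bar p_i(x)>1/2$. By (1), $\psi(\Delta_i(y))<1$ for every $y\ne x$. Thus $\Delta_i(y)>\tau$ for every $y\ne x$, which forces $\Delta_i(x)=0$. The left side of (7) is then at least $\tau-\tau/2$. ∎

Fix this outcome, which does not depend on $\xi$. Every positive $p_i(x)$ is at least $1/K$, so each $p_i$ is supported on at most $K$ actions.

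*Part 3: The selection phase*

**Lemma 4.** *With high probability, $\mathbb E_{a\sim\rho}[M_i(a)^4]\le(3(m-1))^4$ for all $i$, and*
$$\mathbb E_{a\sim\rho}\bigl[e^{-\tau g_{ixy}(a)/4}\bigr]\le e^{-\tau^2/(20K)}$$
*for all $i\notin N_0$, $x\in\operatorname{supp}p_i$, and $y\ne x$.*

*Proof.* Let $\Phi$ be one of the $O(n)$ functions $1$, $M_i^4$, and $e^{-\tau g_{ixy}/4}$. Put $Z_\Phi=\sum_ap(a)f(a)\Phi(a)$, so that $\mathbb E_\rho\Phi=Z_\Phi/Z_1$.

By (4), $\mathbb EZ_\Phi$ is the mean of $\Phi(a)$ in the following *shifted experiment*: draw $a$ from $p$, and give it a fresh star in which each $\xi_i(a)$ has mean $\mu_i(a_i)$. In particular, $\mathbb EZ_1=1$.

We first bound the variance. Each term of $Z_\Phi$ is independent of all but at most $mn$ terms. Under the doubled shift, $\Phi(a)$ has a second moment bounded in terms of $m$ and $\sigma$, because it involves the variables of only one agent. So (4) gives
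$$\operatorname{Var}Z_\Phi\le O(n)\sum_ap(a)^2e^{\sum_i\mu_i(a_i)^2}=O(n)\prod_i\sum_xp_i(x)^2e^{\mu_i(x)^2}.$$

Since $\frac34e^{1/4}<1$, we have $p_i(x)e^{\mu_i(x)^2}\le1$ for all $i$ and $x$. Every factor is therefore at most $1$. For $i\in F$ the factor is $\frac12e^{1/4}<\frac23$. Thus $\operatorname{Var}Z_\Phi\le O(n)(2/3)^{\sqrt n}$. By Chebyshev's inequality, with high probability every $Z_\Phi$ is within $1/n$ of its mean.

It remains to verify the two bounds in the shifted experiment, with room to spare that does not depend on $n$. There,
$$U_i(a)-U_i(y,a_{-i})=\bigl(V_i(a)-V_i(y,a_{-i})\bigr)+\sigma\mu_i(a_i)+X,$$
where $X$ is centered normal with variance $2\sigma^2$, conditionally on $a$. Given $a$, the $L^4$ norm of this difference is at most $1+\frac14+3^{1/4}/\sqrt2<2.2$. So $M_i$ has $L^4$ norm at most $2.2(m-1)$.

Next put $\eta=\tau/4$ and condition on $a_i=x$. The nominal difference lies in $[-1,1]$, so Hoeffding's lemma and (7) give
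$$\mathbb E[e^{-\eta g_{ixy}}\mid a_i=x]\le e^{-\eta\tau/2+\eta^2/2+\eta^2\sigma^2}\le e^{-\tau^2/16}.$$
We have $g_{ixy}=0$ when $a_i\ne x$, and $p_i(x)\ge1/K$. The unconditional mean is therefore at most $1-\tau^2/(17K)$, which is less than $e^{-\tau^2/(20K)}$. ∎

*Part 4: The repair phase*

Fix a realization of the noise for which Lemmas 2 and 4 hold. Probabilities in this part refer to the $k$ draws that form $L$. Let $J$ consist of $N_0$ and every agent $i$ with $R_{ixy}(L)<KB+1$ for some $x\in\operatorname{supp}p_i$ and $y\ne x$.

Our constants satisfy $(KB+1)/4\le2c\kappa^{5/2}$ and $k\tau/(20K)\ge c^2\kappa^{5/2}/200$. Take $c\ge600$. For $i\notin N_0$ and such $x,y$, Markov's inequality and Lemma 4 give
$$\Pr[R_{ixy}(L)<KB+1]\le\exp\Bigl(\frac{\tau(KB+1)}4-\frac{k\tau^2}{20K}\Bigr)\le e^{-c\kappa^2/5}.$$
Also $K\tau^2/8\ge c\kappa/200$. Together with Lemma 3, this yields
$$\mathbb E|J|\le3m^2ne^{-c\kappa/200}.$$

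Put $d_i=1+\lceil\sum_j|M_i(a^j)|\rceil$, so that every slack of agent $i$ is at least $1-d_i$. By Lemma 4 and Minkowski's inequality, $\mathbb Ed_i^4\le(3mk)^4$. The Cauchy–Schwarz inequality now gives
$$\mathbb E\sum_{i\in J}d_i^2\le\Bigl(\sum_i\mathbb Ed_i^4\Bigr)^{1/2}\bigl(\mathbb E|J|\bigr)^{1/2}\le16m^3k^2e^{-c\kappa/400}\,n .$$
We have $m^3\le e^{3\kappa/2}$ and $k\le3c^3\kappa^5$. So for a sufficiently large absolute constant $c$, the right side is at most $\delta n$ for every $\kappa>17$. Fix a list $L$ with $\sum_{i\in J}d_i^2\le\delta n$.

Choose profiles $b^1,\dots,b^K\in\operatorname{supp}p$ such that $b_i^1,\dots,b_i^K$ cover $\operatorname{supp}p_i$ for every $i$. Apply Lemma 2 to each $(b^j,J,d)$ and append the $K$ resulting profiles to $L$. Call the new list $L^\circ$. There are three cases.

- *Agent $i\in J$.* The agent uses only actions in $\operatorname{supp}p_i$. Each of them appears in an appended profile, and all the agent's appended margins are at least $d_i$. Their slacks end at $1$ or more.
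- *Agent $i\notin J$ and $x\in\operatorname{supp}p_i$.* The slack starts at $KB+1$ or more and loses at most $KB$.
- *Agent $i\notin J$ and $x\notin\operatorname{supp}p_i$.* The slack starts at $0$. Since $x\ne b_i^j$ for all $j$, it gains at least $1$ whenever $x$ is used.

Thus $L^\circ$ has length $\Omega_0$, and
$$R_{ixy}(L^\circ)\ge1\quad\text{whenever agent $i$ uses $x$ in }L^\circ. \tag{8}$$
All other slacks are zero. This proves the first statement of Theorem 1.

*Part 5: The lower bound*

We use a parity game adapted from [6, Appendix E]. Let $r=\lfloor\sqrt n\rfloor$ and let all actions be $\pm1$. Label $r(r-1)$ of the agents by the ordered pairs $(u,v)$ of distinct elements of $\{1,\dots,r\}$. Put $\chi_u(a)=\prod_{v\ne u}a_{(u,v)}$. Agent $(u,v)$ has nominal payoff $(1+\chi_u\chi_v)/2$ if $u<v$, and $(1-\chi_u\chi_v)/2$ if $u>v$. The unlabeled agents have nominal payoff $0$.

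Let $q\in\mathrm{CCE}$ have support size $s$, and put $\Gamma_{uv}=\mathbb E_q[\chi_u\chi_v]$. Flipping the action of agent $(u,v)$ negates $\chi_u$ and no other parity. For one agent $i$ among $(u,v)$ and $(v,u)$, inequality (6) therefore reads $|\Gamma_{uv}|\le\sigma\zeta_i(q)$. By (5) and convexity,
$$\sum_{u\ne v}\Gamma_{uv}^2\le2\sigma^2\|\zeta(q)\|^2\le32\sigma^2n .$$

The symmetric matrix $\Gamma$ has unit diagonal and rank at most $s$. Applying the Cauchy–Schwarz inequality to its eigenvalues gives
$$r^2/s\le\sum_{u,v}\Gamma_{uv}^2\le r+32\sigma^2n.$$
Hence $s\ge1/(40\sigma^2)$ for large $n$. ∎

### C. Proof of Theorem 2

*Part 1: Rounding an equilibrium*

Fix a realization of the noise for which Lemmas 1 and 2 hold and a list $L^\circ$ satisfying (8) exists. The rest of this part involves no further event, so it applies to all $q$ and $\Omega$ at once. Let $b^\circ$ be the first profile of $L^\circ$.

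Let $q\in\mathcal E$ and $t=\lfloor\Omega/2\rfloor$. Draw a list $L=(a^1,\dots,a^t)$ independently from $q$. By Lemma 1, the inequality
$$\|R(L)-t\,g(q)\|^2+\Bigl\|\sum_jU(a^j)-t\,U(q)\Bigr\|^2\le10m^2nt \tag{9}$$
holds in expectation. Fix a list that satisfies it.

Let $r_i$ be the norm of agent $i$'s block of $R(L)-t\,g(q)$. Put
$$\ell=\bigl\lceil m\sqrt{40t/\delta}\,\bigr\rceil,\qquad d_i=1+\lfloor r_i/\ell\rfloor ,$$
so that $\ell d_i\ge r_i$. Partition $N$ into $H=\lceil8/\delta\rceil$ groups, each of size at most $\delta n/4$. Every group $J$ satisfies
$$\sum_{i\in J}d_i^2\le2|J|+20m^2nt/\ell^2\le\delta n .$$

For each group $J$, choose $m$ profiles $b$ that agree with $b^\circ$ outside $J$ and together use every action of every agent in $J$. Apply Lemma 2 to each $(b,J,d)$, and append $\ell$ copies of each resulting profile to $L$.

The profiles for agent $i$'s own group add at least $\ell d_i$ to every slack of that agent. The profiles for other groups can lower only the slacks with $x=b_i^\circ$, and by at most $BHm\ell$ in total. By (8), appending $BHm\ell$ copies of $L^\circ$ cancels these losses and lowers no slack. The final list $L'$ therefore satisfies
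$$R(L')\ge t\,g(q)\quad\text{in every coordinate}.$$
Consequently its uniform distribution $q'$ belongs to $\mathcal E$, for either choice of $\mathcal E$.

We appended $Hm\ell(1+B\Omega_0)\le C_1\sqrt t$ profiles, where $C_1=e^{O(\kappa)}$. If $\Omega\ge4C_1^2$, then $L'$ has length at most $\Omega$, so $q'\in q(S)$. By (9) and Lemma 1,
$$\|U(q')-U(q)\|\le\frac{\sqrt{10m^2nt}+4\sqrt{mn}\,C_1\sqrt t}{t}\le e^{O(\kappa)}\sqrt{n/\Omega}.$$

If $\Omega_0\le\Omega<4C_1^2$, take $q'$ uniform on $L^\circ$ instead. Then $\|U(q')-U(q)\|\le4\sqrt{mn}\le8C_1\sqrt{mn/\Omega}$. In both cases (3) follows from the Cauchy–Schwarz inequality.

*Part 2: A game with an efficient equilibrium on a code*

Let $m=2$. Choose a set $\mathcal C$ of $2n^4$ profiles that is closed under flipping all actions and has pairwise distances at least $n/4$. For large $n$, such a set is obtained with positive probability from $n^4$ uniformly random profiles and their complements.

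Let $V_i(a)=1$ if $a_{-i}=b_{-i}$ for some $b\in\mathcal C$, and let $V_i(a)=0$ otherwise. Then $V_i$ does not depend on $a_i$. The variables $\zeta_i(b)$, for $i\in N$ and $b\in\mathcal C$, are independent $N(0,2)$.

Nominal welfare equals $n$ on $\mathcal C$ and is at most $1$ elsewhere. The probability that $\sum_i\xi_i(a)>1.2n$ for some $a$ is at most $2^ne^{-0.72n}\to0$. A second union bound, over $\mathcal C$, shows that with high probability
$$W(b)=n+o(n)\ \text{ uniformly on }\mathcal C,\qquad W(a)\le1+0.6n\ \text{ off }\mathcal C. \tag{10}$$

Give $b\in\mathcal C$ the weight $\nu(b)=|\{j:\zeta_j(b)>0\}|$. The normalized weights form a correlated equilibrium if
$$\sum_{b\in\mathcal C:\,b_i=x}\nu(b)\zeta_i(b)>0\qquad\text{for all $i$ and $x$}.$$
Each of these $2n$ sums has $n^4$ independent terms, with mean $1/\sqrt\pi$ and second moment at most $2n^2$. By Chebyshev's inequality, each fails to be positive with probability at most $2\pi/n^2$. So with high probability there is a correlated equilibrium of welfare $n+o(n)$.

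*Part 3: The loss from granularity*

Fix $\Omega$. We claim that, with high probability, every nonnegative vector $u\in\mathbb R^{\mathcal C}$ with at most $4\Omega$ nonzero entries satisfies
$$\Bigl\|\Bigl(\sum_bu_b\zeta(b)\Bigr)^-\Bigr\|_1\ge\frac n2\|u\|, \tag{11}$$
where the superscript denotes the coordinatewise negative part.

For a fixed unit vector $u$, the left side is a sum of $n$ independent sub-Gaussian terms with mean $1/\sqrt\pi>0.56$. It is therefore at least $0.55n$ except with exponentially small probability. There are polynomially many supports. On each support, the nonnegative unit vectors have an $\ell_1$-net of radius $0.01$ whose size depends only on $\Omega$. By (5), moving to the nearest net point changes the left side by at most $0.04n$. A union bound proves (11).

Now let $q\in q(S)\cap\mathrm{CCE}$. As $z$ increases from $0$ to $1$, the agents change actions at most $n(\Omega-1)$ times in total. Passing from one element of $\mathcal C$ to another takes at least $n/4$ changes. So $q$ uses at most $4\Omega$ elements of $\mathcal C$.

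Let $u$ be the restriction of $q$ to $\mathcal C$, and let $\lambda$ be the remaining mass. Then $\|u\|\ge(1-\lambda)/(2\sqrt\Omega)$. By (6) we have $\zeta(q)\ge0$, so (5) bounds the left side of (11) by $4n\lambda$. Hence $1-\lambda\le16\sqrt\Omega\,\lambda$, which gives $\lambda\ge1/(17\sqrt\Omega)$. By (10),
$$W(q)\le n-\frac{0.4\,n}{17\sqrt\Omega}+o(n).$$
Since $0.4/17>1/50$, comparison with Part 2 completes the proof. ∎

### D. Proof of Theorem 3

*Part 1: A learning rule*

We use the standard device of communicating through actions [13]. The agents first play through $\mathcal A$ in a fixed order, so each learns its own utility function. Almost surely each $U_i$ is injective. From then on, every agent can read the joint action from its own payoff, so each can broadcast one bit per step.

For every $s\in S$, each agent announces whether its equilibrium constraints hold under $s$. It also announces its expected payoff to within $1/(2n)$. On the event of Lemma 1, this takes $O(\log n)$ bits.

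By Theorem 1, some $s$ is approved by everyone. The agents commit to the first such $s$ with the largest announced welfare. Each announced welfare is accurate to within $1/2$, and $|S|\le(\Omega m^\Omega)^n$. This proves (i).

*Part 2: The lower bound*

The bound exceeds $1$ if $r>n/4$, so assume $r\le n/4$. Let $\pi_1,\dots,\pi_r$ be the signal probabilities. Strengthen the algorithm by revealing the whole star of each queried profile, and have it query its $r$ output profiles at the end.

A *name* is a pair $(t,d)$ with $1\le t\le T+r$ and $0\le d\le n$. It denotes the $t$-th query with coordinate $d$ flipped, where $d=0$ means no flip. A name is *fresh* if its profile is at distance at least two from every query made before time $t$. Every output profile has exactly one fresh name, given by the first query within distance one of it.

Fix an $r$-tuple of names, and process its distinct names in order of time. Attach a vector to each as follows.

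- If the name is not fresh, use an auxiliary vector of independent $N(0,2)$ variables.
- If it is fresh with profile $a$, use $\zeta(a)$. However, replace coordinate $i$ by an auxiliary $N(0,2)$ variable whenever $a^{(i)}$ is the profile of a fresh name already processed.

Each choice is determined before query $t$ is answered. It uses only variables that appear neither in the earlier answers nor in the earlier vectors. The attached vectors therefore have independent $N(0,2)$ coordinates. So the $n$ coordinates of their $\pi$-weighted sum are independent, centered, nondegenerate normal variables.

Suppose the output has this tuple of fresh names and is a coarse correlated equilibrium. The hypercube edges among $r$ profiles use at most $r-1$ directions. Indeed, a cycle uses every direction an even number of times, so choosing one edge per direction gives a forest. Thus replacements affect at most $r-1$ coordinates.

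By (6), the weighted sum is then nonnegative in at least $3n/4$ coordinates. By Hoeffding's inequality, this has probability at most $e^{-n/8}$. A union bound over the $((T+r)(n+1))^r$ tuples of names proves (ii). ∎
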